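# Transversality and the Length of Linearizable Quotients under Semisimple Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klotz and Vassiliou observed that control systems with symmetry often have static feedback linearizable quotients. They asked which Lie groups guarantee such quotients, and how large a group must be factored out. For a semisimple Lie group $G$, let $\nu$ be the least integer such that every simple ideal of its complexified Lie algebra has a nontrivial representation of dimension at most $\nu$. We prove that if $G$ is simple and acts $\ell$-transversely on a smooth bracket generating control system, then every output of relative degree greater than $\ell+\nu+2$ is $G$-invariant. This threshold is sharp for every $\ell\ge0$ and every odd $\nu\ge3$. If $G$ is semisimple and transitive on the states of such a system, then every static feedback linearizable quotient has derived length at most $\nu+2$. For the classical groups these bounds are linear in the rank, whereas counting dimensions gives quadratic bounds. We give two applications to bracket generating invariant systems with one control. We determine the classical simple groups with natural representation of dimension at least 12 on which some such system has a local linearizable quotient by a subgroup. We also determine the Lie groups on which every autonomous, control affine such system has one.

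## 1. Introduction

### 1.1. Motivation

Let $\mathcal V$ be a control system with symmetry group $G$. A static feedback linearizable (SFL) quotient $\mathcal V/H$, with $H\subseteq G$, is the starting point for partial linearization [DTV] and for dynamic linearization [CKV] by symmetry. Klotz and Vassiliou [KV] showed that these quotients are governed by the transversality of the action, that is, by the position of the group orbits relative to the derived flag of $\mathcal V$. They suggested that invariant systems on some Lie groups always have SFL quotients. They asked which groups these are, whether the answer depends on dimension alone, and how large the group factored out has to be. In [KV2] they describe the search for suitable subgroups as still proceeding case by case.

This paper proves a limit on what any choice of subgroup can achieve. Suppose, for example, that a semisimple group of complex $n\times n$ matrices is transitive on the states of a bracket generating system with $m$ controls. There may be on the order of $n^2$ states. We show that no chain of integrators in an SFL quotient is longer than $n+2$. Hence
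$$\dim H\ \ge\ (\text{number of states})-m(n+2).$$
The system may be fully nonlinear and time varying. For a simple group that is not transitive, the corresponding statement is a lower bound on transversality: a non-invariant output of relative degree $k$ forces $\ell\ge k-n-2$.

Both statements come from a sharp theorem on matrices over a differential field. For constant $n\times n$ matrices it says that if the commutators $(\operatorname{ad}A)^jB$, $j\ge0$, generate the full matrix algebra, then those with $j\le n$ already do.

### 1.2. Outline of Paper

- Section 2 fixes terminology.
- Section 3 proves the theorem on matrix algebras (Theorem 1) and its counterpart for semisimple Lie algebras.
- Section 4 contains the main result, Theorem 2, which bounds the relative degrees of outputs.
- Section 5 treats invariant systems with one control on Lie groups (Theorems 3 and 4). The existence of SFL quotients turns out to depend on more than the dimension, and even on more than the complexification, of the group.
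- Section 6 gives examples showing how sharp the bounds are.

### 1.3. Relation to Other Work

Marino [Ma] computes the largest feedback linearizable subsystem of a given control affine system from involutive closures. The tests in [DTV] and [KV] decide whether a given quotient is SFL. Our bounds depend only on the symmetry algebra and its transversality. They estimate how quickly a chain of isotropy algebras stabilizes, a question familiar from moving frames [Gr]. The usual argument, that such a chain is strictly monotone until it stops, gives $\ell+\dim G$ in place of $\ell+\nu+2$. We know of no better earlier bound in this generality.

Theorem 1 resembles Paz's problem on the length of matrix algebras [Paz], for which a linear bound has recently appeared [Le]. That problem concerns words in $A$ and $B$. Here $A$ may occur only inside commutators, and we do not use those results. The plan of finding a special element and then spreading it through the algebra is familiar from Pappacena [Pa] and Shitov [Sh]. Our choice of an extremal filtration is in the spirit of Kempf [Ke] and Simpson [Si]. The examples use Kostant's cyclic element [Ko], with a generation theorem of Detinko and de Graaf [DG].

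## 2. Control Systems, Symmetries and Outputs

A smooth control system $\dot x=f(t,x,u)$, $u\in\mathbb R^m$, is represented on $M=\mathbb R\times\mathbf X\times\mathbf U$ by
$$\mathcal V=\operatorname{span}\{T,\partial_{u^1},\dots,\partial_{u^m}\},\qquad T=\partial_t+f^i\partial_{x^i}.$$
Its derived flag is given by $\mathcal V^{(0)}=\mathcal V$ and $\mathcal V^{(j+1)}=\mathcal V^{(j)}+[\mathcal V^{(j)},\mathcal V^{(j)}]$. It is **bracket generating** if this flag reaches $TM$.

A **symmetry algebra** is a finite-dimensional real Lie algebra $\mathfrak g$ of vector fields
$$X=\xi^i(t,x)\partial_{x^i}+\chi^b(t,x,u)\partial_{u^b}$$
with $[X,\mathcal V]\subseteq\mathcal V$. The Lie algebra of any control symmetry group in the sense of [KV] has this form. Since $Xt=0$, both $[X,T]$ and $[X,\partial_{u^b}]$ are combinations of $\partial_{u^1},\dots,\partial_{u^m}$. We say that $\mathfrak g$ is **transitive on the states** if the vectors $\xi^i\partial_{x^i}$ span $T_x\mathbf X$ at every $(t,x)$.

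**Definition 2.1** ([KV]). Let $\Gamma$ be the sub-bundle spanned by $\mathfrak g$. The action is **$\ell$-transverse**, where $\ell\ge0$, if $\Gamma\cap\mathcal V^{(\ell)}=0$ and $\Gamma\cap\mathcal V^{(\ell+1)}$ is a nonzero sub-bundle.

**Definition 2.2.** An **output** is a locally defined smooth function $z(t,x)$. It has **relative degree at least $k$** if $z,Tz,\dots,T^{k-1}z$ are independent of $u$.

Quotients are taken locally, by control admissible actions in the sense of [KV]. Thus a quotient has $m$ controls and at least one state. If it is SFL, its Brunovský normal form consists of $m$ chains of integrators, and its derived length is the length of the longest chain. The first coordinate of a chain of length $k$ pulls back to an output of relative degree at least $k$ which is not a function of $t$ alone.

**Definition 2.3.** For a real semisimple Lie algebra $\mathfrak g$, let $\nu=\nu(\mathfrak g)$ be the least integer such that every simple ideal of $\mathfrak g_{\mathbb C}$ has a nontrivial irreducible representation of dimension at most $\nu$.

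In particular, $\nu\le n$ whenever $\mathfrak g\subset\mathfrak{gl}_n(\mathbb C)$.

## 3. Differential Chains of Algebras

Throughout this section $(F,\delta)$ is a differentially closed field of characteristic zero. Every differential field of characteristic zero embeds in such a field [Mk]. We use only that $F$ is algebraically closed, and that every linear system $\delta v=Av$ has a fundamental matrix over $F$. The field of constants is then algebraically closed too.

The following fact holds over any differential field $L$:
$$\text{a $\delta$-stable subspace of $L^n$ has a basis of constant vectors.}\tag{1}$$
Indeed, the derivative of a vector in the reduced echelon basis lies in the subspace and vanishes at every pivot, so it is zero.

Let $V$ be an $n$-dimensional $F$-vector space with a connection $\nabla$, that is, an additive map with $\nabla(av)=(\delta a)v+a\nabla v$. For $B\in\operatorname{End}V$ put $DB=\nabla\circ B-B\circ\nabla\in\operatorname{End}V$.

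**Definition 3.1.** A **chain** is a sequence of unital subalgebras $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ of $\operatorname{End}V$ with $D\mathcal A_j\subseteq\mathcal A_{j+1}$. It is **irreducible** if $0$ and $V$ are the only subspaces stable under both $\nabla$ and $\mathcal A_1$.

**Theorem 1.** *Every irreducible chain satisfies $\mathcal A_{n+1}=\operatorname{End}V$.*

**Lemma 1.** *In an irreducible chain, the only $D$-stable subalgebra containing $\mathcal A_1$ is $\operatorname{End}V$. Hence the chain increases strictly until it reaches $\operatorname{End}V$, and $\mathcal A_1\ne F$ if $n\ge2$.*

*Proof.* Choose a basis annihilated by $\nabla$. By (1), the subalgebra is spanned by an algebra of constant matrices. A subspace invariant under the latter spans a subspace stable under $\nabla$ and $\mathcal A_1$. So the constant algebra acts irreducibly, and Burnside's theorem applies. ∎

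### 3.1. Spreading matrix units

By $r\times r$ **matrix units** we mean nonzero elements $e_{ab}$, $1\le a,b\le r$, with $e_{ab}e_{bd}=e_{ad}$ and $e_{ab}e_{b'd}=0$ for $b\ne b'$. They all have the same rank. The sum $\sum e_{aa}$ need not be the identity.

**Lemma 2.** *Assume Theorem 1 in dimensions less than $n$. Suppose that the term $\mathcal A_j$ of an irreducible chain contains $r\times r$ matrix units of rank $\mu<n$, and put $c=n-r\mu$. Then $\mathcal A_{j+i}=\operatorname{End}V$ for*
$$i=\max\{c,\ \lfloor c/2\rfloor+\mu+1\}.$$
*If $\mu=1$, this holds for $i=c$.*

*Proof.* Put $e=\sum e_{aa}$ and $\mathcal B_0=\operatorname{span}\{e_{ab},1-e\}$, and let $\mathcal B_i=\mathcal A_{j+i}$ for $i\ge1$. The nonzero elements among the $e_{ab}$ and $1-e$ form a basis of $\mathcal B_0$ with integer structure constants. So the $F$-linear map $\mathcal B_0\to\mathcal B_1$ that agrees with $D$ on this basis is a derivation. Since $\mathcal B_0$ is semisimple, this derivation is $[C,\cdot\,]$ for some $C\in\mathcal B_1$.

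Replace $\nabla$ by $\nabla-C$. Now $\nabla$ commutes with the matrix units, and $D\mathcal B_i\subseteq\mathcal B_{i+1}$ for all $i\ge0$. No proper nonzero subspace is stable under $\nabla$ and $\mathcal B_1$.

For a subspace $U\subseteq eV$ stable under $\nabla$ and $\mathcal B_0$, define
$$U_i=\mathcal B_iU,\qquad U^i=\{v\in V: e\mathcal B_iv\subseteq U\}.$$
Both are $\mathcal B_i$-modules. The $U_i$ increase from $U_0=U$, and the $U^i$ decrease from $U^0=U\oplus\ker e$. The Leibniz rule gives $\nabla U_i\subseteq U_{i+1}$ and $\nabla U^{i+1}\subseteq U^i$. Therefore two consecutive terms of either sequence can coincide only if they equal $0$ or $V$. Taking $U=eV$ and then $U=0$, we obtain
$$\mathcal B_ceV=V,\qquad \{v:e\mathcal B_cv=0\}=0.\tag{2}$$

Let $q=\lfloor c/2\rfloor+1$. We claim that the algebras $e_{11}\mathcal B_ie_{11}$, $i\ge q$, form an irreducible chain on $e_{11}V$. Otherwise, let $U'$ be a proper nonzero subspace of $e_{11}V$ stable under $\nabla$ and $e_{11}\mathcal B_qe_{11}$. Then $U=\sum_a e_{a1}U'$ satisfies $e\mathcal B_qU\subseteq U$, so
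$$0\ne U_0\subsetneq\cdots\subsetneq U_q\subseteq U^q\subsetneq\cdots\subsetneq U^0\ne V.$$
This gives $2q\le\dim U^0-\dim U_0=c$, a contradiction.

By Theorem 1 in dimension $\mu$, we have $e_{11}\mathcal B_{q+\mu}e_{11}=\operatorname{End}(e_{11}V)$. Hence $\mathcal B_i\supseteq e(\operatorname{End}V)e$ for $i\ge q+\mu$. If $\mu=1$, this inclusion holds for all $i\ge0$. When also $i\ge c$, the algebra $\mathcal B_i$ contains $\mathcal B_c\,e(\operatorname{End}V)e\,\mathcal B_c$, which spans $\operatorname{End}V$ by (2). ∎

### 3.2. Producing matrix units

The algebra $\mathcal A_1$ may contain no idempotents other than $0$ and $1$. In that case we pass to a graded model, to which the next lemma applies. Gradings are indexed by real numbers.

**Lemma 3.** *Let $S$ be a graded space of dimension $r$, let $N\in\operatorname{End}S$ have degree $-1$, and let $\mathcal J\subseteq\operatorname{End}S$. Suppose that no proper nonzero graded subspace is stable under $N$ and $\mathcal J$. Then no proper nonzero graded subspace is stable under all $(\operatorname{ad}N)^iB$ with $B\in\mathcal J$ and $0\le i\le r$.*

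*Proof.* Suppose that $W$ is such a subspace, of dimension $s$. Fix $B\in\mathcal J$ and write $B_i=(\operatorname{ad}N)^iB$. We first show by induction that every $B_j$ preserves $W$. Let $j>r$, and assume this for all smaller indices.

Take homogeneous elements $w\in W$ and $\lambda\in W^\perp\subset S^*$. The vectors $N^iw$ lie in distinct degrees, so at most $r-s$ of them are outside $W$. Choose a polynomial $P$ of degree at most $r-s$ with $P(0)=1$ and with $P(i)=0$ whenever $N^iw\notin W$. For an indeterminate $\tau$, put
$$w(\tau)=\sum_iP(i)\frac{\tau^i}{i!}N^iw=P(\tau\partial_\tau)\,e^{\tau N}w .$$
Then $w(\tau)\in W[\tau]$ and $w(0)=w$. Moreover,
$$e^{-\tau N}w(\tau)=P(\tau\partial_\tau+\tau N)\,w$$
has degree at most $r-s$ in $\tau$. The same construction in $S^*$ gives $\lambda(\tau)\in W^\perp[\tau]$ such that $\lambda(0)=\lambda$ and $\lambda(\tau)e^{\tau N}$ has degree at most $s$. Thus
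$$\lambda(\tau)e^{\tau N}Be^{-\tau N}w(\tau)=\sum_i\frac{\tau^i}{i!}\,\lambda(\tau)B_i\,w(\tau)$$
has degree at most $r$. The terms with $i<j$ vanish, so the coefficient of $\tau^j$ is $\lambda(B_jw)/j!$. Since $j>r$, this is zero. Hence $B_jW\subseteq W$.

Conjugation by $e^{\tau N}$ preserves the span of the $B_i$. So every subspace $e^{\tau N}W$, $\tau\in F$, is stable under $\mathcal J$. The same is then true of the limit $W_\infty$ of these subspaces in the Grassmannian as $\tau\to\infty$. If $\omega\in\Lambda^sS$ represents $W$, and $N$ acts on $\Lambda^sS$ as a derivation, then $W_\infty$ is represented by the last nonzero vector $N^i\omega$. This vector is homogeneous and is annihilated by $N$. So $W_\infty$ is graded and $N$-stable, a contradiction. ∎

**Lemma 4.** *Suppose that an irreducible chain has $\mathcal A_1=F\oplus J$, where $J$ is a nonzero nilpotent ideal. Then, for some $r\ge2$, the algebra $\mathcal A_{r+1}$ contains $r\times r$ matrix units.*

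*Proof.* A basis $v_1,\dots,v_n$ with real weights $\alpha_1,\dots,\alpha_n$ defines a filtration $V^a=\operatorname{span}\{v_i:\alpha_i\ge a\}$. We normalize the least weight to be zero. Say that the filtration has *level* $d\ge0$ if
$$\nabla V^a\subseteq V^{a-1},\qquad JV^a\subseteq V^{a+d}\qquad\text{for all }a.$$
Equivalently,
$$\begin{aligned}\alpha_i-\alpha_j&\ge-1&&\text{whenever $\nabla v_j$ involves $v_i$},\\ \alpha_i-\alpha_j&\ge d&&\text{whenever $Bv_j$ involves $v_i$ for some $B\in J$.}\end{aligned}\tag{3}$$

Consecutive weights differ by at most 1, since a larger gap would give a proper nonzero subspace stable under $\nabla$ and $J$. Hence the weights lie in $[0,n-1]$. As $J\ne0$, so does $d$. Only finitely many systems (3) arise as the basis varies, and each has a compact set of solutions $(\alpha,d)$. So there is a filtration of maximal level $d$. We have $d>0$, because a basis making $J$ strictly upper triangular, with $\alpha_i=(n-i)/n$, has level $1/n$.

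Fix a filtration of maximal level, and let $\overline V=\bigoplus_a V^a/V^{>a}$. The connection induces an $F$-linear map $N$ of degree $-1$ on $\overline V$. Each $B\in J$ induces a map $\overline B$ of degree $d$, and $D^iB\in\mathcal A_{i+1}$ induces $(\operatorname{ad}N)^i\overline B$ in degree $d-i$. Choose a maximal flag
$$\overline V=S_0\supsetneq S_1\supsetneq\cdots\supsetneq0$$
of graded subspaces stable under $N$ and all $\overline B$.

We claim that some $\overline B$ acts nontrivially on some layer $S_l/S_{l+1}$. Suppose not. Choose a homogeneous basis adapted to the flag and lift it to a basis of $V$ defining the same filtration. Let $l_i$ be the layer of $v_i$. Equality in the first line of (3) forces $l_i\ge l_j$, and equality in the second forces $l_i\ge l_j+1$. For small $\varepsilon>0$, the weights $\alpha_i+\varepsilon l_i$, renormalized, therefore have level $d+\varepsilon$. This contradicts maximality.

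Let $S$ be a layer as in the claim, and let $r=\dim S$. Since $d>0$, we have $r\ge2$. By Lemma 3, $S$ is simple as a graded module for the operators $(\operatorname{ad}N)^i\overline B$ with $i\le r$.

Now take a composition series of the $\mathcal A_{r+1}$-module $V$. Its associated graded subspaces have the same dimensions and are stable under those operators. By the Jordan–Hölder theorem, $S$ is a subquotient of one of the resulting layers. So $\mathcal A_{r+1}$ has a simple module of dimension at least $r$. By Wedderburn's principal theorem, it contains $r\times r$ matrix units. ∎

### 3.3. Proof of Theorem 1

We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

Suppose that $\mathcal A_1$ contains an idempotent of rank $\mu$ with $0<\mu<n$. Apply Lemma 2 with $j=r=1$. Here $c\ge1$, so $\lfloor c/2\rfloor+\mu+1\le c+\mu=n$, and the result follows.

Otherwise $\mathcal A_1=F\oplus J$ with $J$ nilpotent, and $J\ne0$ by Lemma 1. Lemma 4 gives $r\times r$ matrix units in $\mathcal A_{r+1}$, with $r\ge2$. Let $\mu$ be their rank, write $n=r\mu+c$, and apply Lemma 2 with $j=r+1$. We always have $r+1+c\le n+1$, which settles the case $\mu=1$. For $\mu\ge2$ we also need $r+\mu+2+\lfloor c/2\rfloor\le n+1$, which is equivalent to
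$$(r-1)(\mu-1)+\lceil c/2\rceil\ge2 .$$
This holds unless $r=\mu=2$ and $c=0$.

In that remaining case $n=4$ and $\mathcal A_3$ contains a unital copy of $M_2(F)$. Hence $\dim\mathcal A_j$ is divisible by 4 for $j\ge3$. Suppose that $\mathcal A_5\ne\operatorname{End}V$. By Lemma 1, the dimensions of $\mathcal A_1,\dots,\mathcal A_5$ must be $2,3,4,8,12$. So we can choose matrix units spanning $\mathcal A_3$ such that $\mathcal A_2=\operatorname{span}\{e_{11},e_{12},e_{22}\}$. The derivatives of these three elements lie in $\mathcal A_3$. Therefore so do
$$e_{11}De_{21}=-(De_{11})e_{21},\qquad e_{12}De_{21}=De_{11}-(De_{12})e_{21}.$$
Since $1=e_{11}+e_{21}e_{12}$, we get $De_{21}\in\mathcal A_3$. Thus $\mathcal A_3$ is $D$-stable, contrary to Lemma 1. ∎

**Remark 3.1.** Theorem 1 is sharp for every $n\ge2$. From now on $E_{ij}$ denotes the standard matrix units, and
$$N=\sum_{i<n}E_{i,i+1},\qquad E=E_{n1}.$$
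Take $\nabla=\delta+N$, and let $\mathcal A_j$ be generated by the $(\operatorname{ad}N)^iE$ with $i<j$. A nonzero $\nabla$-stable subspace contains a vector with nonzero first coordinate. If it is also $E$-stable, it contains the last basis vector, and hence all of them. So the chain is irreducible, although $\mathcal A_n$ is lower triangular.

### 3.4. Chains of Lie algebras

**Corollary 1.** *Let $\mathfrak g$ be a real semisimple Lie algebra, and suppose that the constants of $F$ contain $\mathbb R$. Let $\mathfrak g_1\subseteq\mathfrak g_2\subseteq\cdots$ be $F$-subalgebras of $\mathfrak g_F=\mathfrak g\otimes_{\mathbb R}F$ with $\delta\mathfrak g_j\subseteq\mathfrak g_{j+1}$. If no proper $\delta$-stable subalgebra contains $\mathfrak g_1$, then $\mathfrak g_{\nu+2}=\mathfrak g_F$.*

*Proof.* For each simple ideal of $\mathfrak g_{\mathbb C}$ choose a nontrivial irreducible representation of dimension at most $\nu$. Let the other ideals act by zero, extend scalars to $F$, and take $\nabla=\delta$. The direct sum of these representations is faithful.

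In each of them, the stabilizer of a $\delta$-stable subspace is a $\delta$-stable subalgebra of $\mathfrak g_F$. Hence the images of the $\mathfrak g_j$ generate an irreducible chain. By Theorem 1, $\mathfrak g_j$ acts irreducibly in each representation when $j\ge\nu+1$.

An irreducible Lie algebra of traceless matrices is semisimple, and it commutes with no nonzero traceless matrix. Consequently $\mathfrak k=\mathfrak g_{\nu+2}$ is semisimple, and $\mathfrak g_{\nu+1}$ has zero centralizer in $\mathfrak g_F$.

Write $\mathfrak g_F=\mathfrak k\oplus\mathfrak m$ with $[\mathfrak k,\mathfrak m]\subseteq\mathfrak m$. The map sending $X\in\mathfrak k$ to the $\mathfrak m$-component of $\delta X$ is an $F$-linear cocycle. By Whitehead's lemma it is $X\mapsto[X,Z]$ for some $Z\in\mathfrak m$. It vanishes on $\mathfrak g_{\nu+1}$, so $Z=0$. Thus $\mathfrak k$ is $\delta$-stable, and $\mathfrak k=\mathfrak g_F$. ∎

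## 4. Transversality and Relative Degree

**Theorem 2.** *Let $\mathcal V$ be a smooth bracket generating control system with a semisimple symmetry algebra $\mathfrak g$.*

1. *If $\mathfrak g$ is simple and acts $\ell$-transversely, then every output of relative degree greater than $\ell+\nu+2$ is $\mathfrak g$-invariant.*
2. *If $\mathfrak g$ is transitive on the states, then every output of relative degree greater than $\nu+2$ is locally a function of $t$ alone.*

*Proof.* In case (2), put $\ell=0$. Fix $p\in M$ and a basis $X_a$ of $\mathfrak g$, and sum over repeated indices. Let $\mathcal O_j$ be the space of germs at $p$ of outputs of relative degree at least $j$. Since $p$ is arbitrary, in both cases it suffices to prove that $X_az(p)=0$ for all $z\in\mathcal O_{\ell+\nu+3}$.

*The differential field.* Let $R$ be the ring of real formal power series in $(t,x,u)$ centred at $p$. We map germs to $R$ by taking Taylor series. Adjoin indeterminates $u^b_i$ for $i\ge1$, put $u_0^b=u^b$, and let $L$ be the resulting field of fractions. Give $L$ the derivation
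$$\delta=T+\sum_{b,\ i\ge0}u^b_{i+1}\,\partial/\partial u^b_i .$$
Its constants are exactly $\mathbb R$. To see this, let $\delta c=0$. Examining the coefficients of the $u^b_{i+1}$ in descending order of $i$ shows that $c$ lies in the fraction field of $R$ and is annihilated by the $\partial_{u^b}$ and by $T$. It is then annihilated by their brackets, which span $T_pM$. So all its partial derivatives vanish.

Let $F$ be a differentially closed extension of $L$.

*The chain.* For any output $z$ we have $TX_az=X_aTz$. Hence $\mathfrak g$ preserves each $\mathcal O_j$. Define
$$\mathfrak k_j=\{\,s^aX_a\in\mathfrak g_F:\ s^a\,(X_az)=0\text{ in }F\text{ for all }z\in\mathcal O_{j+1}\}.$$
These spaces increase with $j$. They are subalgebras, because $X_bz\in\mathcal O_{j+1}$ whenever $z\in\mathcal O_{j+1}$. If $s\in\mathfrak k_j$ and $z\in\mathcal O_{j+2}$, then $Tz\in\mathcal O_{j+1}$ and
$$0=\delta(s^aX_az)=(\delta s^a)X_az+s^aX_a(Tz)=(\delta s^a)X_az .$$
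Thus $\delta\mathfrak k_j\subseteq\mathfrak k_{j+1}$.

Put $\omega_z=dz-(Tz)\,dt$. If $z\in\mathcal O_{j+1}$, then $\omega_z$ annihilates $\mathcal V^{(j)}$. This is clear for $j=0$, and it follows in general by induction from $d\omega_z=-\omega_{Tz}\wedge dt$.

Let $\mathcal S$ be the space of germs at $p$ of smooth maps $s:M\to\mathfrak g$ for which the vector field $s^aX_a$ is a section of $\mathcal V^{(\ell+1)}$. Since $dt(X_a)=0$, the preceding paragraph shows that the Taylor series of every $s\in\mathcal S$ belongs to $\mathfrak k_{\ell+1}$.

*Generation.* Let $\mathfrak a\subseteq\mathfrak g$ be the span of all Taylor coefficients of all $s\in\mathcal S$. For $X\in\mathfrak g$, the field $[X,s^aX_a]$ is again a section of $\mathcal V^{(\ell+1)}$. So $Xs+[X,s]\in\mathcal S$, where $Xs$ is the componentwise derivative and $[X,s]$ is the pointwise bracket in $\mathfrak g$. The Taylor coefficients of $Xs$ lie in $\mathfrak a$, and hence so do those of $[X,s]$. Thus $\mathfrak a$ is an ideal.

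In case (1), transversality gives $\mathfrak a\ne0$, so $\mathfrak a=\mathfrak g$.

In case (2), each $[\partial_{u^b},T]$ equals $s^aX_a$ modulo the control directions, for some $s\in\mathcal S$. Therefore the $R$-module of formal vector fields spanned by $T$, the $\partial_{u^b}$ and $\mathfrak a$ is closed under brackets. Since $\mathcal V$ is bracket generating, $\mathfrak a$ maps onto $T_x\mathbf X$ at $p$. The kernels of the maps $\mathfrak g\to T_x\mathbf X$ form a smooth bundle whose sections belong to $\mathcal S$. So $\mathfrak a$ also contains the kernel at $p$, and again $\mathfrak a=\mathfrak g$.

By (1), the smallest $\delta$-stable $L$-subspace containing the Taylor series of $\mathcal S$ is $\mathfrak a\otimes L=\mathfrak g\otimes L$. Hence no proper $\delta$-stable subalgebra of $\mathfrak g_F$ contains $\mathfrak k_{\ell+1}$. Corollary 1, applied to $\mathfrak g_j=\mathfrak k_{\ell+j}$, gives $\mathfrak k_{\ell+\nu+2}=\mathfrak g_F$. So $X_az$ has zero Taylor series at $p$ for every $z\in\mathcal O_{\ell+\nu+3}$. ∎

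**Corollary 2.** *Let $\mathcal V$ be a smooth bracket generating system with $m$ controls, and let $\mathfrak g$ be a semisimple symmetry algebra that is transitive on the states. Then every SFL quotient $\mathcal V/H$ has derived length at most $\nu+2$, and*
$$\dim H\ge\dim\mathbf X-m(\nu+2).$$

*Proof.* By Theorem 2(2), each of the $m$ chains of the quotient has length at most $\nu+2$. Their lengths add up to $\dim\mathbf X-\dim H$. ∎

## 5. Lie Groups with Linearizable Quotients

An **invariant system** on a Lie group $G$ has the form $\dot g=\xi(t,u)g$, with $\xi$ taking values in $\mathfrak g$. Right translations are symmetries and are transitive on the states. In this section quotients are taken by local subgroups $H\subseteq G$, so the states of a quotient form an open subset of $G/H$.

The autonomous, control affine invariant systems with one control are
$$\dot g=(A+uB)g,\qquad A,B\in\mathfrak g.\tag{4}$$
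Such a system is bracket generating exactly when the elements $(\operatorname{ad}A)^jB$ generate $\mathfrak g$. For semisimple $\mathfrak g$, this is the same as saying that $A$ and $B$ generate $\mathfrak g$. The action of $H$ is locally control admissible wherever $B$ does not vanish on $G/H$.

Write $\mathfrak{sp}_n$ for the symplectic algebra of $n\times n$ matrices. We use the following result [DG, Proposition 2.5]: for $n\ge3$, over any field of characteristic zero,
$$N\text{ and }E\text{ generate }\mathfrak{sl}_n\text{ if $n$ is odd, and the split algebra }\mathfrak{sp}_n\text{ if $n$ is even.}\tag{5}$$

### 5.1. Groups on which some system has a linearizable quotient

**Lemma 5.** *Let $n\ge12$, and let $\mathfrak s$ be one of the complex algebras $\mathfrak{sl}_n$, $\mathfrak{so}_n$, $\mathfrak{sp}_n$. A proper subalgebra $\mathfrak h\subset\mathfrak s$ of codimension at most $n+2$ preserves a line or a hyperplane in $\mathbb C^n$. In particular, every proper subalgebra has codimension at least $n-2$.*

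*Proof.* A simple irreducible subalgebra of $\mathfrak{sl}_n(\mathbb C)$ either is conjugate to $\mathfrak{sl}_n$, $\mathfrak{so}_n$ or $\mathfrak{sp}_n$, or has dimension less than $3n$. This is read off from the list of irreducible representations whose dimension is less than that of the algebra [AVE]. An irreducible subalgebra that is not simple preserves a tensor decomposition, and so has dimension at most $n^2/4+2$.

Now $\dim\mathfrak h\ge n(n-1)/2-n-2$, which exceeds both of these bounds. Also, $\mathfrak{so}_n$ and $\mathfrak{sp}_n$ have codimension greater than $n+2$ in $\mathfrak{sl}_n$, and neither is conjugate into the other. Hence $\mathfrak h$ is reducible.

Let $W$ be a minimal nonzero invariant subspace, and suppose that its dimension $r$ satisfies $2\le r\le n-2$. If $\mathfrak s$ preserves a form, then $W$ is nondegenerate or isotropic. For $\mathfrak{sl}_n$, and in the nondegenerate case, the orbit of $W$ has dimension $r(n-r)\ge2n-4$. In the isotropic case $r\le n/2$, and the orbit has dimension at least
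$$r(n-r)-\tfrac12r(r+1)\ \ge\ \min\{2n-7,\ n(n-2)/8\}.$$
All these numbers exceed $n+2$, a contradiction. Finally, the orbit of a line or a hyperplane has dimension at least $n-2$. ∎

**Theorem 3.** *Let $G$ be a real simple Lie group of classical type whose natural complex representation has dimension $n\ge12$. There is a bracket generating invariant system on $G$ with one control and with an SFL quotient if and only if*
$$\mathfrak g\cong\mathfrak{sl}_n(\mathbb R),\qquad\mathfrak{sp}_n(\mathbb R)\qquad\text{or}\qquad\mathfrak{so}(p,q),\quad p+q=n,\ \ p,q\ge0.$$

*Proof.* By Corollary 2, such a quotient gives a proper subalgebra $\mathfrak h\subset\mathfrak g$ of codimension at most $n+2$. We show that the other classical real simple algebras have no such subalgebra.

Suppose first that $\mathfrak g$ is a complex algebra $\mathfrak s$ regarded as real. Then $\mathfrak g_{\mathbb C}\cong\mathfrak s\oplus\mathfrak s$, and conjugation exchanges the summands. If both projections of $\mathfrak h_{\mathbb C}$ are surjective, then $\mathfrak h_{\mathbb C}$ is the graph of an automorphism and has codimension $\dim\mathfrak s$. Otherwise both projections are proper, and the codimension is at least $2(n-2)$. Both numbers exceed $n+2$.

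In the remaining cases, Lemma 5 shows that $\mathfrak h$ preserves a complex line in $\mathbb C^n$ or in its dual.

- If $\mathfrak g=\mathfrak{su}(p,q)$, then $\mathfrak h$ also preserves the Hermitian orthogonal hyperplane of this line. The $SL_n(\mathbb C)$-orbit of the pair has dimension at least $2n-3$.
- If $\mathfrak g$ is $\mathfrak{sl}_{n/2}(\mathbb H)$, $\mathfrak{so}^*(n)$ or $\mathfrak{sp}(p,q)$, then it commutes with a quaternionic structure. So $\mathfrak h$ preserves two distinct lines. By Witt's theorem, the orbit of two independent vectors under the complex group has dimension at least $2n-3$. Hence the orbit of the two lines has dimension at least $2n-5$.

In each case the codimension of $\mathfrak h$ exceeds $n+2$.

For the converse we give systems of the form (4).

On $\mathfrak{sp}_n(\mathbb R)$ take $A=N$ and $B=E$, which generate by (5). The quotient on $\mathbb R^n\setminus\{0\}$ is $y^{(n)}=uy$. It is SFL where $y\ne0$.

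On $\mathfrak{sl}_n(\mathbb R)$ take $A=N+E$ and $B=E_{nn}-I/n$. The $\operatorname{ad}B$-eigencomponents of $A$ are $E_{n1}$, $E_{n-1,n}$ and $N-E_{n-1,n}$. Their brackets give all $E_{nj}$ and $E_{jn}$ with $j<n$, and these generate $\mathfrak{sl}_n(\mathbb R)$. On projective space, with $w_i=x_{i+1}/x_1$, the quotient is
$$\dot w_i=w_{i+1}-w_1w_i\quad(i<n-1),\qquad \dot w_{n-1}=1+(u-w_1)w_{n-1}.$$
This triangular system is SFL where $w_{n-1}\ne0$.

On $\mathfrak{so}(p,q)$, write the quadratic form as $\sum\epsilon_ix_i^2$ with $\epsilon_i=\pm1$, and put $Y_i=\epsilon_iE_{i,i+1}-\epsilon_{i+1}E_{i+1,i}$. Take $A=Y_1+\dots+Y_{n-2}$ and $B=Y_{n-1}$. Since $(\operatorname{ad}Y_i)^2(Y_1+\dots+Y_{i-1})=\pm Y_{i-1}$, these generate all the $Y_i$, and hence $\mathfrak{so}(p,q)$. On the quadric $\sum\epsilon_ix_i^2=\epsilon_n$, with $x_0=0$, the quotient is
$$\dot x_i=\epsilon_i(x_{i+1}-x_{i-1})\quad(i<n-1),\qquad\dot x_{n-1}=\epsilon_{n-1}(ux_n-x_{n-2}).$$
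It is SFL where $x_n\ne0$. ∎

Thus, for $n\ge12$, no bracket generating invariant system with one control on $SU(n)$ has an SFL quotient by a subgroup. Some systems on $SL_n(\mathbb R)$ do, although the two groups have the same complexification.

### 5.2. Groups on which every affine system has a linearizable quotient

The next result is more elementary and does not use Theorem 2.

**Theorem 4.** *Let $G$ be a Lie group of positive dimension that carries a bracket generating system (4). Every such system has an SFL quotient on some open set if and only if $\mathfrak g$ has a subalgebra of codimension 1 or 2. If there is no such subalgebra, then a nonempty Zariski open set of pairs $(A,B)$ gives bracket generating systems with no SFL quotient.*

*Proof.* Let $\mathfrak h$ have codimension 1 or 2. The fields $(\operatorname{ad}A)^jB$ generate a transitive algebra on $G/H$, so $B$ does not vanish identically there. This settles codimension 1. In codimension 2, the fields $B$ and $[A,B]$ must be independent somewhere. Otherwise the whole algebra would be tangent to $B$ on an open set. Where they are independent, a regular first integral of $B$ is a linearizing output.

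Now suppose that there is no such subalgebra. Then $\mathfrak g$ is perfect. Let $\mathfrak r$ be its radical. Consider the pairs for which (4) is bracket generating and the images of $B$ and $[A,B]$ generate $\mathfrak g/\mathfrak r$. Both conditions are Zariski open, and the first is nonempty by hypothesis.

The second is nonempty by Kuranishi's argument [Ku]. In the complexification of $\mathfrak g/\mathfrak r$, take $B$ in a Cartan subalgebra with distinct nonzero root values. Take $A$ to be a sum of nonzero root vectors, one for each root. Applying powers of $\operatorname{ad}B$ to $[A,B]$ separates all the root vectors. Real pairs are Zariski dense, so some real pair also satisfies the condition.

Suppose that a pair satisfying both conditions has an SFL quotient. By the Sluis–Gardner–Shadwick test (see [KV]), each derived bundle of an SFL system meets $\ker dt$ in an integrable bundle. Applied to the second derived bundle, this shows that $B$ and $[A,B]$ span an involutive distribution on an open subset of $G/H$. So the subalgebra they generate has orbits of dimension at most 2 there.

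This subalgebra contains a Levi factor $\mathfrak s$ of $\mathfrak g$. Since $\mathfrak g$ is perfect, $\mathfrak s$ lies in no proper ideal, and so it acts nontrivially. Some isotropy algebra $\mathfrak s_0$ therefore has codimension 1 or 2 in $\mathfrak s$. Then $\mathfrak s_0+\mathfrak r$ has the same codimension in $\mathfrak g$, a contradiction. ∎

**Remark 5.1.** By Lie's classification of actions on the line and the plane [GKO], the simple algebras with a subalgebra of codimension 1 or 2 are $\mathfrak{sl}_2(\mathbb R)$, $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\mathbb C)$ and $\mathfrak{sl}_3(\mathbb R)$. In particular, $SL_3(\mathbb R)$ has the property in Theorem 4, while $SU(3)$, of the same dimension, does not.

## 6. Extended Examples: Sharpness

**Example 6.1 (The thresholds in Theorem 2).** Let $n\ge3$ be odd. Regard $G=SL_n(\mathbb C)$ as a real simple group, so that $\nu=n$. Consider
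$$\dot g=\big(N+(1+iu)E\big)g,\qquad u\in\mathbb R.\tag{6}$$
In $\mathfrak g_{\mathbb C}=\mathfrak{sl}_n\oplus\mathfrak{sl}_n$ we have $A=(N+E,N+E)$ and $B=(iE,-iE)$. By (5), the algebra they generate projects onto both summands. It is therefore either $\mathfrak g_{\mathbb C}$ or the graph of an automorphism. It contains $A+iB=(N,N+2E)$, where $N$ is nilpotent and $(N+2E)^n=2I$. So it is not a graph, and (6) is bracket generating.

The first column of $g$ is $(y,y',\dots,y^{(n-1)})$, where $y^{(n)}=(1+iu)y$. Take the Lagrange concomitant
$$\phi=\sum_{j=0}^{n-1}(-1)^j\,y^{(j)}\,\bar y^{(n-1-j)},$$
which is real because $n$ is odd. Its derivative telescopes:
$$T\phi=y\,\bar y^{(n)}+y^{(n)}\bar y=2|y|^2 .$$
The control cannot occur in $T^j|y|^2$ for $j<n$. For $j=n$ it cancels again:
$$T^n|y|^2=2|y|^2+\sum_{j=1}^{n-1}\binom nj y^{(j)}\bar y^{(n-j)} .$$
One more differentiation gives $\partial_uT^{n+2}\phi=4n\operatorname{Im}(y'\bar y)$. So $\phi$ is a non-invariant output of relative degree $\nu+2$, and Theorem 2(2) is sharp.

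Now adjoin $u,\dots,u^{(\ell-1)}$ as states and take $u^{(\ell)}$ as the control. The first $\ell$ steps of the derived flag add only the directions of these new states, and the next step adds $B$. The action is therefore $\ell$-transverse, while $\phi$ has relative degree $\ell+\nu+2$. Thus Theorem 2(1) is sharp for every $\ell\ge0$ and every odd $\nu\ge3$.

**Example 6.2 (A quotient of derived length $\nu+2$).** Take $n=3$ in (6). The function $\phi$ descends to the five-dimensional homogeneous space
$$G/H=(\mathbb C^3\setminus\{0\})/U(1).$$
Where $\operatorname{Im}(y'\bar y)\ne0$, its relative degree equals the number of states. It is therefore a linearizing output there [Is, Section 4.2]. This quotient is SFL of derived length $5=\nu+2$, so the constant 2 in Corollary 2 cannot be lowered.

**Example 6.3 (Derived length $\nu+1$ for every $\nu\ge2$).** Parametrized curves in $\mathbb{RP}^{n-1}$, with their $n$-jets as states, form a Brunovský system with $n-1$ chains of length $n+1$. It has $n^2-1$ states and is invariant under $SL_n(\mathbb R)$, as in the classical theory of projective curves [Wi].

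The action is transitive on an open set of states. To see this, suppose that $X\in\mathfrak{sl}_n(\mathbb R)$ fixes the $n$-jet at $0$ of $\gamma=(1,t,\dots,t^{n-1})$. Then $X\gamma\equiv\chi\gamma\pmod{t^{n+1}}$, where $\chi$ is the first entry of $X\gamma$. Comparing coefficients of $t^n$ shows that $\chi$ is constant. So $X$ is scalar, and hence zero. The orbit therefore has dimension $n^2-1$.

**Example 6.4 (The dimension of $H$).** Let $n\ge3$ be odd and $1\le m<n$. By (5), the system
$$\dot g=\Big(N+\sum_{b=1}^m u^bE_{nb}\Big)g$$
on $SL_n(\mathbb R)$ is bracket generating. Let $H$ be the subgroup fixing the first $m$ basis vectors. The quotient describes $m$ solutions of $y^{(n)}=\sum_b u^by^{(b-1)}$. Where their Wronskian is nonzero, their $n$th derivatives can be taken as new controls. This gives an SFL quotient with $\dim H=\dim G-m\nu$, which is within $2m$ of the lower bound in Corollary 2.

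**Example 6.5 (Semisimplicity is needed).** The abelian group $\mathbb R^r$ acts simply transitively on the states of $z^{(r)}=u$, by adding polynomials in $t$ of degree less than $r$. For $r=\lfloor n^2/4\rfloor$ it embeds in $GL_n(\mathbb R)$. So for general groups of $n\times n$ matrices the derived length can be quadratic in $n$.

## 7. An Open Question

The bounds above are sharp as uniform statements in $\nu$, but they need not be sharp for each group. For $\mathfrak{sl}_n(\mathbb R)$, the optimal threshold in Theorem 2(2) is $n+1$ or $n+2$, and we have not determined which. For type $E_8$ the theorem gives nothing beyond the dimension count.

When $\mathfrak g_{\mathbb C}$ is simple with Coxeter number $h$, can $\nu+2$ be replaced by $h+1$? A positive answer would rule out SFL quotients by subgroups for all bracket generating invariant systems with one control on the real forms of $F_4$, $E_6$, $E_7$ and $E_8$.
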